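# Entanglement and Marginal Alignment: Sharp Bounds under Gradual Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain matching algorithms minimize the source risk plus a distance between the source and target predictions. Koç et al. (2025) showed that the target risk exceeds this objective by at most the *label entanglement*, which cannot be computed without target labels. Their bound on entanglement under gradual shift is never smaller than the length $T$ of the shift. We determine the worst case. Under their hypotheses, we give a smaller bound in which every coefficient is optimal. If the steps of the shift are small in $W_\alpha$ for some $\alpha>1$, we show that the objective itself controls the entanglement, and we find the optimal order in all parameters. For a balanced mixture of fine steps, no label shift and unit label separation, the worst case at a small objective value $R$ is asymptotically $(2-1/\alpha)(1+\alpha)^{-1/\alpha}\,T\,(2R)^{1-1/\alpha}$. For real labels without separation, we characterize the label distributions for which alignment removes entanglement.

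## 1 Introduction

A model trained on one distribution often has to be used on another, from which only unlabeled data are available. A common remedy in unsupervised domain adaptation (UDA) is to make the outputs of the model look alike on the two domains. The danger is that this alignment may match points that carry different labels.

Koç et al. (2025) measure this danger by the label entanglement $\mathcal E_{\rm y}$. Their main guarantee, Theorem 4.1, concerns a target that is a mixture of $s$ stages, each of weight at most $a$. The class-conditional predictions move by less than $\varepsilon$ in $W_1$ from one stage to the next. Suppose the source risk is below $b$, the label shift is below $\delta$, the loss is at most $L$, and distinct labels are more than $l$ apart. They prove that

$$\mathcal E_{\rm y}\le 2b+\varepsilon a s(s+1)+2\delta\,\frac{L+l}{l}.\tag{1}$$

The middle term exceeds the total length $T=s\varepsilon$ of the shift, and it does not decrease when the marginals are aligned. So (1) is vacuous for long shifts, and it does not say whether alignment helps.

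In this paper we determine how large the entanglement can be. We first give the complete list of inequalities between the risks, the marginal distances and the entanglement terms (Theorem 1). We then improve (1) under its own hypotheses, with optimal coefficients (Theorem 2). With $W_1$ steps, entanglement of order $T$ can survive perfect alignment.

Our main result is that this obstruction disappears for steps measured in any $W_\alpha$ with $\alpha>1$. For example, take $\alpha=2$, equal weights, $l=1$ and no label shift. Every model with objective value $R$ then satisfies

$$\mathcal E_{\rm y}=O\big(R+T\sqrt R+T^2/s\big),$$

which tends to zero as $R\to0$ and $s\to\infty$, for every fixed $T$. We prove matching upper and lower bounds for general parameters (Theorem 3), and find the exact leading constant for equal weights (Theorem 4). Finally, for real labels, we replace label separation by a necessary and sufficient condition (Theorem 5). All results concern population quantities.

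## 2 Related Work

Low source risk and aligned marginals do not imply low target risk (Zhao et al., 2019). Koç et al. (2025) express the missing term through optimal transport. Chen and Xia (2026) define a similar term along an entropic coupling and estimate it from labeled samples of both domains. We know of no improvement of (1) in the literature.

The closest idea to ours is due to Wu et al. (2019). They observe that a Lipschitz encoder cannot split a connected set between two separated clusters. From this they bound the target error of aligned binary classifiers, assuming that the domains stay connected by short chains after any small set is removed. We use the same intuition with only a moment bound on the steps, which allows long jumps. Dhouib and Maghsudi (2022) bound the target risk using the uncertainty of the target predictions, a quantity that also enters our proofs.

In gradual domain adaptation, Kumar et al. (2020) analyze self-training under $W_\infty$ steps, with a bound exponential in the number of steps. Wang et al. (2022) obtain a bound with an additive term proportional to the path length. Both assume that the stage of each sample is known. Here only the mixture is observed, and the bounds apply to every model with a small objective value.

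Two of our tools come from analysis. The constant in Theorem 4 is found by the optimal-profile argument of Modica and Mortola (1977). The criterion in Theorem 5 is the local integrability test that appears in Hamza's condition for weighted Sobolev spaces (see Tölle, 2011; Di Marino and Speight, 2015). Our contribution there is the link to entanglement.

**Notation.** The source and target are distributions $p,q$ on $\mathcal X\times\mathcal Y$, with marginals $p_{\rm x},p_{\rm y}$ and $q_{\rm x},q_{\rm y}$. A model is a measurable map $f\colon\mathcal X\to\mathcal Y$, and $f\sharp$ denotes pushforward. We write $p_{\rm f|y}$ for the law of the prediction given the label and $p_{\rm y|f}$ for the law of the label given the prediction, and likewise for $q$. Throughout, $\theta=1-1/\alpha$.

## 3 Entanglement in Domain Matching

For a loss $\ell$ on $\mathcal Y$, the risks of $f$ are $\epsilon_p=\mathbb E_p\,\ell(f(x),y)$ and $\epsilon_q=\mathbb E_q\,\ell(f(x),y)$. The distance $W_\alpha(\mu,\nu)$ is the infimum of $(\mathbb E\,\ell(Z,Z')^\alpha)^{1/\alpha}$ over couplings of $Z\sim\mu$ and $Z'\sim\nu$.

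### 3.1 Loss Function and Label Assumptions

**Assumption 1 (Bounded Metric Loss).** $(\mathcal Y,\ell)$ is a complete separable metric space of diameter at most $L$.

**Assumption 2 (Separated Labels).** $p_{\rm y}$ and $q_{\rm y}$ are carried by a set $\mathcal C\subseteq\mathcal Y$ whose distinct points are at distance at least $l$, where $0<l\le L$.

Predictions may lie anywhere in $\mathcal Y$. For one-hot labels in the simplex with the Euclidean loss, $l=L$. We do not need $f$ to be surjective.

### 3.2 Entanglement

Put $w_{\rm f}=W_1(f\sharp p_{\rm x},f\sharp q_{\rm x})$ and $w_{\rm y}=W_1(p_{\rm y},q_{\rm y})$, and let $\gamma_{\rm f},\gamma_{\rm y}$ be corresponding optimal plans. Our bounds and examples are valid for every choice of these plans.

**Definition 1 (Koç et al., 2025).** The label entanglement and the prediction entanglement are

$$\mathcal E_{\rm y}=\int W_1\big(p_{\rm y|f}(\cdot|z),q_{\rm y|f}(\cdot|z')\big)\,d\gamma_{\rm f}(z,z'),\qquad
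\mathcal E_{\hat{\rm y}}=\int W_1\big(p_{\rm f|y}(\cdot|y),q_{\rm f|y}(\cdot|y')\big)\,d\gamma_{\rm y}(y,y').$$

The Wasserstein regularized risk is $\mathcal R=\epsilon_p+w_{\rm f}$. It does not involve target labels.

**Theorem 1.** *Under Assumption 1,*

$$\max\{w_{\rm y},\,|\epsilon_p-\epsilon_q|-w_{\rm f}\}\le\mathcal E_{\rm y}\le\epsilon_p+\epsilon_q+w_{\rm f},\tag{2}$$

$$\max\{w_{\rm f},\,|\epsilon_p-\epsilon_q|-w_{\rm y}\}\le\mathcal E_{\hat{\rm y}}\le\epsilon_p+\epsilon_q+w_{\rm y}.\tag{3}$$

*Conversely, any six nonnegative numbers satisfying (2) and (3) are a limit of values of $(\epsilon_p,\epsilon_q,w_{\rm f},w_{\rm y},\mathcal E_{\rm y},\mathcal E_{\hat{\rm y}})$ attained on finite metric spaces.*

*Proof Sketch.* The inequalities follow from the triangle inequality. For the converse, every admissible tuple is a nonnegative combination of six small examples. ∎

Several of these inequalities appear in Koç et al. (2025, Corollary 3.1 and Lemma B.1). The converse shows that the list is complete. Since $w_{\rm f}\le\mathcal E_{\hat{\rm y}}$ and $w_{\rm y}\le\mathcal E_{\rm y}$, we obtain

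$$|\mathcal E_{\rm y}-\mathcal E_{\hat{\rm y}}|\le\epsilon_p+\epsilon_q,$$

which removes both marginal distances from their Theorem 3.1. We will also use

$$|\mathcal E_{\rm y}-\epsilon_q|\le\mathcal R,\qquad \mathcal R\le2\epsilon_p+\epsilon_q+w_{\rm y}.\tag{4}$$

## 4 Analysis of Entanglement

### 4.1 Assumptions

**Assumption 3 (Gradual Shift of Order $\alpha$).** Let $1\le\alpha<\infty$ and $1/s\le a\le1$. A model satisfies $\mathrm{GS}_\alpha(a,\varepsilon,s)$ if there are weights $r_1,\dots,r_s\in[0,a]$ summing to one, and probability kernels $\nu_0,\dots,\nu_s$ on $\mathcal Y$, such that

$$\nu_0=p_{\rm f|y},\qquad \sum_{i=1}^s r_i\nu_i=q_{\rm f|y},\qquad \int W_\alpha^\alpha\big(\nu_{i-1}(\cdot|y),\nu_i(\cdot|y)\big)\,dq_{\rm y}(y)\le\varepsilon^\alpha\quad(1\le i\le s).$$

The hypotheses of (1) imply $\mathrm{GS}_1(a,\varepsilon,s)$, since they bound each step for every label and we only need an average.

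The assumption can also be imposed on the data alone. If the input class-conditionals form such a chain with steps $\varepsilon/K$, then every $K$-Lipschitz model satisfies $\mathrm{GS}_\alpha(a,\varepsilon,s)$.

### 4.2 Effect of Label Shift and of $W_1$ Steps

Let $\kappa=\varepsilon\sum_{j=1}^s\min\{1,ja\}$, so that $2\kappa\le\varepsilon\min\{as(s+1),\,2s\}$.

**Theorem 2.** *Suppose Assumptions 1 and 2 and $\mathrm{GS}_1(a,\varepsilon,s)$ hold, and $w_{\rm y}\le\delta$. Then*

$$\mathcal E_{\rm y}\le2\epsilon_p+w_{\rm f}+\kappa+\frac Ll\delta\le2\epsilon_p+2\kappa+\frac{2L}l\delta.$$

*Conversely, let $b,\varepsilon>0$, $l<L$, $0<\delta\le l/4$ and $4b+2s\varepsilon<L$. The supremum of $\mathcal E_{\rm y}$ under the hypotheses of (1) is at least $2b+2(1-2\delta/l)\kappa+2L\delta/l$.*

*Proof Sketch.* We couple the two domains along the chain on the label mass that they share. The lower bound is an example with five labels. ∎

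This bound is strictly smaller than (1), and it is at most linear in $s$ for every $a$. The upper and lower bounds differ only by the second-order term $4\kappa\delta/l$.

The term $\kappa$ can persist under perfect alignment. Take two equally likely labels at distance $l$ and an exact source model. At each step, let a further fraction $\varepsilon/l$ of each class jump to the other label. If $s\varepsilon\le l$ and the weight is placed on the last stages, then $\mathcal R=0$ and $\mathcal E_{\rm y}=\kappa$. A substantially better bound therefore requires an assumption that penalizes jumps.

### 4.3 Optimization Criteria

Any exponent $\alpha>1$ suffices. Let $\mathcal E^\star$ be the supremum of $\mathcal E_{\rm y}$ over all spaces, distributions and models that satisfy Assumptions 1 and 2, $\mathrm{GS}_\alpha(a,\varepsilon,s)$, $\mathcal R\le R$ and $w_{\rm y}\le\delta$.

**Theorem 3.** *Let $1<\alpha<\infty$, $R,\varepsilon>0$ and $\delta\ge0$. Put $g=s-1/a$ and*

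$$\Psi=R+\frac Ll\delta+\frac\varepsilon a\Big(\frac Rl+\Big(\frac\varepsilon l\Big)^{\alpha}\Big)^{1-1/\alpha}+l\Big(\frac{g\varepsilon}l\Big)^{\alpha}.$$

*There is a constant $C_\alpha$, depending only on $\alpha$, such that*

$$\tfrac1{240}\min\{l,\Psi\}\le\mathcal E^\star\le C_\alpha\Psi .$$

*The upper bound also holds for the target risk.*

*Proof Sketch.* A small value of $\mathcal R$ leaves little target mass between the labels. Mass that changes label must therefore cross the gap quickly, which is expensive in $W_\alpha$. We quantify this with a map that contracts a ball around each label. Each term of $\Psi$ is matched by an example. ∎

When $l=L$ we have $\mathcal E^\star\le l$, so the theorem determines $\mathcal E^\star$ up to constants for all parameter values. The bound does not depend on the number of labels or on the dimension. The last term of $\Psi$ accounts for the up to $g$ stages that may be missing from the mixture. It vanishes for equal weights, where we also obtain the exact constant.

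**Theorem 4.** *Let $1<\alpha<\infty$, $a=1/s$ and $K_\alpha=(2-1/\alpha)(1+\alpha)^{-1/\alpha}$. For every $\eta\in(0,1)$,*

$$\mathcal E^\star\le4R+\frac Ll\delta+\frac{K_\alpha(s+1)\varepsilon}{(1-\eta)^2}\Big(\frac{2R}l+\eta^{1-\alpha}\Big(\frac{2\varepsilon}l\Big)^{\alpha}\Big)^{1-1/\alpha}.\tag{5}$$

*Fix $\alpha,l,L$ and $T>0$, and take $\varepsilon=T/s$ and $\delta=0$. As $R\to0$ with $Rs^\alpha\to\infty$,*

$$\mathcal E^\star=(1+o(1))\,K_\alpha\,T\,(2R/l)^{1-1/\alpha}.\tag{6}$$

*Proof Sketch.* The upper bound uses Hölder's inequality twice. Both uses are asymptotically tight for a stream of particles whose speed is proportional to the power $1/\alpha$ of their distance to the labels. ∎

For $\alpha=2$, the leading term is $T\sqrt{3R/(2l)}$. The corresponding term of (1) tends to $T$.

Koç et al. (2025, Section 4.3) point out that entanglement need not be small at a minimizer of $\mathcal R$. Theorem 3 gives a guarantee there.

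**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $\alpha>1$ and $w_{\rm y}\le\delta$. Suppose a class $\mathcal H$ contains a model $f^\star$ with $\epsilon_p+\epsilon_q\le\lambda$, where $\lambda>0$. Suppose every $f\in\mathcal H$ with $\epsilon_p\le2\lambda+\delta$ satisfies $\mathrm{GS}_\alpha(a,\varepsilon,s)$. Then every minimizer of $\mathcal R$ over $\mathcal H$ has label entanglement and target risk at most $C_\alpha\Psi$, evaluated at $R=2\lambda+\delta$.*

*Proof.* By (4), a minimizer has $\epsilon_p\le\mathcal R\le\mathcal R(f^\star)\le2\lambda+\delta$. Apply Theorem 3. ∎

Alignment also constrains the proportions of the predicted classes. As a result, one class may shift arbitrarily.

**Corollary 2.** *The upper bounds of Theorem 3 remain true, with a larger $C_\alpha$, if the integral in Assumption 3 omits one label $y_0$.*

In binary classification, it is thus enough that one of the two classes shifts gradually. Two labels cannot be omitted in general, since two equally likely classes could be exchanged.

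### 4.4 Labels without Separation

Without Assumption 2, neither (1) nor Theorem 3 applies. Alignment can still remove entanglement, even when the labels are dense in $\mathcal Y$.

Let $\mathcal Y=[0,1]$ with the absolute loss. Fix $T>0$, $1<\alpha<\infty$ and a label distribution $\pi$ whose absolutely continuous part has density $\omega$. Let $\mathcal E^\star_\pi(R,s)$ be the supremum of $\mathcal E_{\rm y}$ subject to $p_{\rm y}=q_{\rm y}=\pi$, $\mathrm{GS}_\alpha(1/s,T/s,s)$ and $\mathcal R\le R$.

**Theorem 5.** *With the convention $0^{1-\alpha}=\infty$, we have $\mathcal E^\star_\pi(R,s)\to0$ as $R\to0$ and $s\to\infty$ if and only if*

$$\int_J\omega(z)^{1-\alpha}\,dz=\infty\quad\text{for every nonempty open interval }J\subseteq(0,1).\tag{7}$$

*If (7) fails, then even $\liminf_{s\to\infty}\mathcal E^\star_\pi(0,s)>0$.*

*Proof Sketch.* Under (7), there are maps uniformly close to the identity whose derivatives are small in $L^{1/\theta}(\pi)$. Alignment transfers this smallness to the target predictions. If (7) fails, mass can circulate inside an interval without changing the marginal. ∎

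Condition (7) holds for every atomic or singular $\pi$, including those of full support. It fails whenever $\pi$ has a continuous density.

## 5 Conclusion

Whether marginal alignment controls entanglement depends on how the steps of a gradual shift are measured. For $W_1$ steps, entanglement of the order of the path length can survive perfect alignment. For $W_\alpha$ steps with $\alpha>1$ and separated labels, the regularized risk controls it, at the rate of Theorem 3 and with the constant of Theorem 4. We have not studied whether gradient methods reach a small value of $\mathcal R$. An explicit counterpart of (7) for vector-valued labels is also left open.

## Appendix A. Coupling Properties

We use the following standard facts for bounded Polish spaces (Villani, 2009, Chapters 1, 4 and 5). Optimal plans exist and can be chosen measurably in their marginals. Couplings can be glued along a common marginal. Finally, $W_1(\mu,\nu)$ is the maximum of $\int\phi\,d(\nu-\mu)$ over 1-Lipschitz functions $\phi$, called potentials.

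We write $P$ and $Q$ for the laws of $(f(x),y)$ under $p$ and $q$. In all examples, $\mathcal X=\mathcal Y$ and $f$ is the identity, so it suffices to specify $P$ and $Q$.

**Lemma A.1 (Paths).** *Assume $\mathrm{GS}_\alpha(a,\varepsilon,s)$, and let $\tau$ be the total variation distance between $p_{\rm y}$ and $q_{\rm y}$. There is a measure of mass $1-\tau$ on tuples $(Y,Z_0,\dots,Z_s)$, with integral denoted by $\mathbb E_0$, such that $d_i=\ell(Z_{i-1},Z_i)$ satisfies $\mathbb E_0d_i^\alpha\le\varepsilon^\alpha$ and*

$$\mathrm{law}(Z_0,Y)\le P,\qquad\sum_kr_k\,\mathrm{law}(Z_k,Y)\le Q.$$

*Consequently,*

$$\epsilon_q\le L\tau+\sum_kr_k\,\mathbb E_0\,\ell(Z_k,Y),\qquad w_{\rm f}\le L\tau+\sum_kr_k\,\mathbb E_0\,\ell(Z_0,Z_k).\tag{8}$$

*Under Assumption 2, $\tau\le w_{\rm y}/l$.*

*Proof.* Give $Y$ the measure $p_{\rm y}\wedge q_{\rm y}$. Given $Y=y$, glue $W_\alpha$-optimal plans between consecutive $\nu_i(\cdot|y)$. The moment bound and the two dominations follow. The remaining parts of $P$ and $Q$ have mass $\tau$, and bounding the loss on them by $L$ gives (8). In any coupling of $p_{\rm y}$ and $q_{\rm y}$ the labels differ with probability at least $\tau$, so $w_{\rm y}\ge l\tau$. ∎

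**Lemma A.2 (Tags).** *Let $\mathcal Y$ be finite and $\xi>0$. Let $\gamma_1,\gamma_2$ be couplings of $(Z,Y)\sim P$ and $(Z',Y')\sim Q$. Suppose $\gamma_1$ couples $Z,Z'$ optimally and $\gamma_2$ couples $Y,Y'$ optimally. Put $A=\mathbb E_{\gamma_1}\ell(Y,Y')$ and $B=\mathbb E_{\gamma_2}\ell(Z,Z')$. Then there is a finite instance whose six quantities are each within $\xi$ of $(\epsilon_p,\epsilon_q,w_{\rm f},w_{\rm y},A,B)$.*

*Proof.* Use the atoms of $\gamma_1$ and $\gamma_2$ as tags. On pairs (point, tag), use the metric $\ell+\xi\mathbf 1[\text{the tags differ}]$. Given $(Z,Y)\sim P$, tag the prediction with a draw from $\gamma_1(\cdot|Z,Y)$ and the label with a draw from $\gamma_2(\cdot|Z,Y)$. Do the same for $Q$, conditioning on $(Z',Y')$. The risks change by at most $\xi$.

The prediction tag has law $\gamma_1$ in both domains. A coupling of the tagged predictions costs at least $w_{\rm f}+\xi\Pr(\text{the tags differ})$, and matching the tags costs exactly $w_{\rm f}$. Matching the tags is therefore the unique optimal plan. The tag determines both untagged labels, so $A\le\mathcal E_{\rm y}\le A+\xi$. The argument for $w_{\rm y}$ and $B$ is symmetric. ∎

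If only $\mathcal E_{\rm y}$ is of interest, we give all labels one common tag. Distances between labels are then unchanged.

For the next two lemmas, embed $\mathcal Y$ isometrically in a normed space, for instance by $z\mapsto\ell(z,\cdot)$ with the supremum norm. Put

$$h=l/2,\qquad V(z)=\min\{h,\mathrm{dist}(z,\mathcal C)\}.$$

The function $V$ is 1-Lipschitz and vanishes on $\mathcal C$, so

$$\mathbb E_qV(f(x))\le\mathbb E_pV(f(x))+w_{\rm f}\le\mathcal R.\tag{9}$$

**Lemma A.3 (Contraction).** *Let $\alpha>1$, $\eta\in(0,1)$ and $c_\eta=(1+\theta)/(1-\eta)^{1+\theta}$. There is a $\frac{1+\theta}{1-\eta}$-Lipschitz map $S$ of the normed space such that $\|Sz-z\|\le V(z)$ and, with $d=\|z-z'\|$,*

$$\|Sz-Sz'\|\le c_\eta\,d\,\big(V(z')/h+\eta^{1-\alpha}(d/h)^\alpha\big)^\theta.$$

*Proof.* On $[0,h]$ define

$$\psi(v)=h\Big(\frac{(v/h-\eta)_+}{1-\eta}\Big)^{1+\theta},\qquad\text{so that}\quad\psi'(v)=c_\eta(v/h-\eta)_+^\theta.$$

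The function $\psi$ is convex, with $\psi(0)=0$ and $\psi(h)=h$. Hence $m(v)=\psi(v)/v$, with $m(0)=0$, is nondecreasing and satisfies $m\le\min\{1,\psi'\}$.

The open balls of radius $h$ around the labels are disjoint. On the ball around $c$, put $Sz=c+m(\|z-c\|)(z-c)$. Elsewhere put $Sz=z$. The two formulas agree on the boundary spheres, and $\|Sz-z\|\le V(z)$.

We claim that

$$\|Sz-Sz'\|\le d\,\psi'\big(\min\{h,V(z')+d\}\big).\tag{10}$$

First let both points lie in one closed ball, at radii $v_1\ge v_2$ in some order. Then $\|Sz-Sz'\|\le m(v_1)d+(m(v_1)-m(v_2))v_2$. By convexity and $v_1-v_2\le d$,

$$(m(v_1)-m(v_2))v_2=\psi(v_1)-\psi(v_2)-m(v_1)(v_1-v_2)\le(\psi'(v_1)-m(v_1))\,d.$$

Thus $\|Sz-Sz'\|\le\psi'(v_1)d$, and $v_1\le\min\{h,V(z')+d\}$.

Otherwise, the segment from $z$ to $z'$ has a first point $x$ and a last point $x'$ outside all the open balls. Both are fixed by $S$. The pairs $(z,x)$ and $(x',z')$ each coincide or lie in one closed ball. Since $\psi'(h)\ge1$, summing over the three pieces of the segment gives $\|Sz-Sz'\|\le\psi'(h)d$. Also $h=V(x)\le V(z')+d$. This proves (10).

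The lemma follows from $\psi'(h)=(1+\theta)/(1-\eta)$ and $(t-\eta)_+\le\eta^{1-\alpha}t^\alpha$ for $t\ge0$. ∎

**Lemma A.4 (Two Labels).** *Let $X_0=0,X_1,\dots,X_s$ be random points of $[0,l]$ with $\mathbb E|X_i-X_{i-1}|^\alpha\le\varepsilon^\alpha$. Let $r_i\in[0,a]$ sum to one. There is an instance with $\mathcal C=\{0,l\}$ and $w_{\rm y}=0$ that satisfies $\mathrm{GS}_\alpha(a,\varepsilon,s)$ and*

$$\mathcal R\le\sum_ir_i\,\mathbb EV(X_i),\qquad\mathcal E_{\rm y}\ge\sum_ir_i\,\mathbb EX_i-\mathcal R.$$

*Proof.* Make the labels equally likely in both domains. Let $\nu_i(\cdot|0)$ be the law of $X_i$, and $\nu_i(\cdot|l)$ the law of $l-X_i$. Then $\epsilon_p=0$ and $\epsilon_q=\sum_ir_i\mathbb EX_i$. Round each target prediction to the nearest label, splitting ties evenly. By symmetry this produces the source marginal, which gives the bound on $\mathcal R$. The second claim follows from (4). ∎

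## Appendix B. Proofs

### B.1 Proof of Theorem 1

Draw $(Z,Z')\sim\gamma_{\rm f}$, and then couple the two conditional label laws optimally. The four sides of the quadrilateral $Y,Z,Z',Y'$ have mean lengths $\epsilon_p,w_{\rm f},\epsilon_q,\mathcal E_{\rm y}$. Each is at most the sum of the other three. Moreover, $(Y,Y')$ couples $p_{\rm y}$ and $q_{\rm y}$, so $\mathcal E_{\rm y}\ge w_{\rm y}$. This proves (2). Exchanging predictions and labels proves (3).

For the converse, it suffices to produce every admissible tuple in the form $(\epsilon_p,\epsilon_q,w_{\rm f},w_{\rm y},A,B)$ of Lemma A.2. Such tuples form a convex cone. They can be scaled by scaling the metric. To average two of them, place the two spaces at a mutual distance $M$ exceeding both diameters, and take the equal mixture. Optimal potentials normalized to lie in $[0,M]$ combine into one 1-Lipschitz function, so the mixed plans remain optimal.

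Let $\sigma$ be a uniform sign. The first five examples below are on the real line. In $G_6$, the space is the cycle $\mathbb Z/4\mathbb Z$ with unit edges. There the prediction is uniform on $\{0,2\}$, and the label is independent of it and uniform on $\{1,3\}$. An interval in the table means that all its values occur, by varying the correlation of the coordinate that is not optimally coupled.

| | $(Z,Y)$ | $(Z',Y')$ | $(\epsilon_p,\epsilon_q,w_{\rm f},w_{\rm y})$ | $A$ | $B$ |
|---|---|---|---|---|---|
| $G_1$ | $(0,0)$ | $(1,1)$ | $(0,0,1,1)$ | $1$ | $1$ |
| $G_2$ | $(\sigma,\sigma)$ | $(0,\sigma)$ | $(0,1,1,0)$ | $[0,2]$ | $1$ |
| $G_3$ | $(0,\sigma)$ | $(\sigma,\sigma)$ | $(1,0,1,0)$ | $[0,2]$ | $1$ |
| $G_4$ | $(\sigma,\sigma)$ | $(\sigma,0)$ | $(0,1,0,1)$ | $1$ | $[0,2]$ |
| $G_5$ | $(\sigma/2,\sigma/2)$ | $(\sigma/2,-\sigma/2)$ | $(0,1,0,0)$ | $1$ | $1$ |
| $G_6$ | on the cycle | same law | $(1,1,0,0)$ | $[0,2]$ | $[0,2]$ |

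By exchanging the domains, or predictions and labels, assume that $D=\epsilon_q-\epsilon_p\ge0$ and $x=w_{\rm f}-w_{\rm y}\ge0$. Put $\Sigma=\epsilon_p+\epsilon_q$. By (3), $x\le\Sigma$. Use the combination

$$\begin{cases}
w_{\rm y}G_1+\frac{x+D}2G_2+\frac{x-D}2G_3+\frac{\Sigma-x}2G_6,&D\le x,\\[2pt]
\frac{w_{\rm f}+w_{\rm y}-D}2G_1+\frac{D+x}2G_2+\frac{D-x}2G_4+\epsilon_pG_6,&x\le D\le w_{\rm f}+w_{\rm y},\\[2pt]
w_{\rm f}G_2+w_{\rm y}G_4+(D-w_{\rm f}-w_{\rm y})G_5+\epsilon_pG_6,&D\ge w_{\rm f}+w_{\rm y}.
\end{cases}$$

In each case the first four coordinates are the prescribed ones. The values $A$ and $B$ range independently over the full intervals in (2) and (3). ∎

### B.2 Proof of Theorem 2

**Upper bound.** Put $\bar r_i=\sum_{k\ge i}r_k$, so that $\bar r_i\le\min\{1,(s-i+1)a\}$. In Lemma A.1,

$$\sum_kr_k\,\mathbb E_0\,\ell(Z_0,Z_k)\le\sum_i\bar r_i\,\mathbb E_0d_i\le\kappa.$$

Hence (8) gives $\epsilon_q\le\epsilon_p+\kappa+L\delta/l$ and $w_{\rm f}\le\kappa+L\delta/l$. Substitute these in (2).

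**Lower bound.** Take labels $c_1,\dots,c_5$ at mutual distance $L$, except that $\ell(c_1,c_2)=l$. Add a point $o$ at distance $L/2$ from every label. Choose the weights with $\bar r_i=\min\{1,(s-i+1)a\}$, and set

$$\tau=\frac\delta l,\qquad t_i=\frac{2b}{(1-2\tau)L}+\frac{2i\varepsilon}L<1,\qquad t=\sum_{i=1}^sr_it_i=t_0+\frac{2\kappa}L.$$

Let $(y,y')$ be a uniformly random ordering of $c_4,c_5$. Define a coupling as follows.

| $(Y,Z,Z',Y')$ | probability |
|---|---|
| $(c_1,c_1,c_3,c_3)$ | $\tau$ |
| $(c_3,c_3,c_3,c_2)$ | $\tau$ |
| $(y,o,o,y')$ | $(1-2\tau)t_0$ |
| $(y,y,o,y')$ | $(1-2\tau)(t-t_0)$ |
| $(y,y,y,y)$ | $(1-2\tau)(1-t)$ |

Here $\epsilon_p=b$ and $w_{\rm y}=\delta$. Class $c_1$ is always predicted as $c_1$, and classes $c_2,c_3$ as $c_3$. For $y\in\{c_4,c_5\}$, let $\nu_i(\cdot|y)$ put mass $t_i$ on $o$ and the rest on $y$. These steps have size $\varepsilon$, and their mixture is the target conditional.

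The potential $\phi=-\ell(\cdot,c_3)$ satisfies $\phi(Z')-\phi(Z)=\ell(Z,Z')$ in every row, so $Z,Z'$ are optimally coupled. Furthermore,

$$\mathbb E\,\ell(Y,Y')=2\tau L+(1-2\tau)Lt=2b+2(1-2\tau)\kappa+2L\tau.$$

To give every label positive mass in both domains, mix in the rows $(c_1,c_1,c_1,c_1)$ and $(c_2,c_3,c_3,c_2)$ with arbitrarily small probability. Now apply Lemma A.2, tagging only the predictions. Tag $\nu_0$ by the source rule and $\nu_1,\dots,\nu_s$ by the target rule. This preserves the mixture identity. The steps, the source risk and the diameter grow by at most $\xi$.

Starting with slightly smaller $b,\varepsilon,\delta,L$ and slightly larger $l$ therefore meets all the strict hypotheses of (1). Letting the perturbations tend to zero proves the claim. ∎

### B.3 Proof of Theorem 3

**Upper bound.** Take the paths of Lemma A.1 and the map $S$ of Lemma A.3. Put

$$\Delta_i=\|SZ_i-SZ_{i-1}\|,\qquad v_i=\mathbb E_0V(Z_i)/h,\qquad\beta=\eta^{1-\alpha}(\varepsilon/h)^\alpha.$$

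Hölder's inequality with exponents $\alpha$ and $1/\theta$, together with (9), gives

$$\mathbb E_0\Delta_i\le c_\eta\,\varepsilon\,(v_i+\beta)^\theta,\qquad\sum_ir_iv_i\le R/h.\tag{11}$$

Since $\|SZ_0-Y\|\le V(Z_0)+\ell(Z_0,Y)\le2\ell(Z_0,Y)$, we also have

$$\ell(Z_k,Y)\le V(Z_k)+2\ell(Z_0,Y)+\sum_{i\le k}\Delta_i.\tag{12}$$

Take $\eta=1/2$, so that $c_\eta\le8$ and $S$ is 4-Lipschitz. Let $I=\{i:r_i<a/2\}$. The nonnegative numbers $a-r_i$ sum to $ag$, so $|I|\le2g$. By Minkowski's inequality, $H=\sum_{i\in I}d_i$ satisfies $\mathbb E_0H^\alpha\le(2g\varepsilon)^\alpha$. Put

$$F_k=V(Z_k)+2\ell(Z_0,Y)+\sum_{i\notin I}\Delta_i.$$

By (12), $\ell(Z_k,Y)\le F_k+4H$. There are three cases.

- If $\ell(Z_k,Y)\le h$, then $\ell(Z_k,Y)=V(Z_k)\le F_k$.
- If $4H\le F_k$, then $\ell(Z_k,Y)\le2F_k$.
- Otherwise $h<\ell(Z_k,Y)\le8H$, and so $\ell(Z_k,Y)\le h(8H/h)^\alpha$.

In all cases, $\ell(Z_k,Y)\le2F_k+h(8H/h)^\alpha$. By (11) and Jensen's inequality,

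$$\sum_{i\notin I}\mathbb E_0\Delta_i\le\sum_i\frac{2r_i}a\,8\varepsilon(v_i+\beta)^\theta\le\frac{16\varepsilon}a(R/h+\beta)^\theta.$$

Now (8) yields

$$\epsilon_q\le\frac Ll\delta+6R+\frac{32\varepsilon}a(R/h+\beta)^\theta+h(16g\varepsilon/h)^\alpha.$$

Since $\mathcal E_{\rm y}\le\epsilon_q+R$, both upper bounds follow.

**Lower bound.** Rescale so that $l=1$. Then $\Psi$ is at most the sum of the five terms

$$R,\qquad L\delta,\qquad(g\varepsilon)^\alpha,\qquad\varepsilon^\alpha/a,\qquad\varepsilon R^\theta/a.$$

It suffices to show $\mathcal E^\star\ge\min\{1,x\}/48$ for each of these terms $x$. Let $N=\lfloor1/a\rfloor\ge1/(2a)$. Give weight $a$ to each of the last $N$ stages, and any remaining weight to stage $s-N$.

*The term $R$.* Use equally likely labels $0,1$ in $[0,1]$. Let $t=\min\{1,2R\}$ and $0<\xi<\min\{1,\varepsilon\}/2$. A fraction $t$ of class $0$ is predicted as $1/2-\xi$ in the source, and as $1/2+\xi$ at all later stages. The rest is predicted correctly. Class $1$ is the mirror image. The prediction marginals agree, so $\mathcal R\le R$ and the optimal plan is diagonal. The labels at $1/2\pm\xi$ are exchanged between the domains, so

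$$\mathcal E^\star\ge\min\{1,2R\}.\tag{13}$$

*The term $L\delta$.* Take four labels with $\ell(c_1,c_2)=\ell(c_3,c_4)=1$ and all other distances equal to $L$. At every stage, predict classes $c_1,c_4$ as $c_1$ and classes $c_2,c_3$ as $c_3$. Let $\xi=\min\{R/L,1/4\}$ and $\tau=\min\{\delta,1/2\}$. Give each of $c_2,c_4$ mass $\xi/2$ in the source and $(\xi+\tau)/2$ in the target. Split the rest equally between $c_1,c_3$.

Then $w_{\rm f}=0$, $w_{\rm y}\le\delta$, $\epsilon_p=L\xi$ and $\epsilon_q=L(\xi+\tau)$. By (4), $\mathcal E^\star\ge L\tau\ge\min\{L\delta,1/2\}$.

*The term $(g\varepsilon)^\alpha$.* Let $k=\max\{1,s-N\}\ge g$. With probability $\min\{1,(k\varepsilon)^\alpha\}$, put $X_i=\min\{1,i/k\}$ for all $i$. Otherwise put $X_i=0$ for all $i$. No stage before $k$ has positive weight. Lemma A.4 gives $\mathcal R=0$ and $\mathcal E^\star\ge\min\{1,(g\varepsilon)^\alpha\}$.

*The last two terms.* Let $k$ be an integer with $1\le k\le N/2+1$, and let $0<j\le1/N$. A particle starts at $0$. For each $t\in\{0,\dots,N-1\}$, with probability $j$ it leaves just after stage $s-N+t$ and advances by $1/k$ per step until it reaches $1$. With the remaining probability it stays at $0$. Then

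$$\mathbb E|X_i-X_{i-1}|^\alpha\le jk^{1-\alpha},\qquad\mathbb EV(X_i)\le j(k-1),$$

$$\sum_ir_i\,\mathbb EX_i\ge aj\sum_{u=k}^N(u-k+1)\ge\frac{ajN^2}8\ge\frac{jN}{16}.$$

With $k=1$ and $j=\min\{\varepsilon^\alpha,1/N\}$, Lemma A.4 gives $\mathcal E^\star\ge\min\{1,\varepsilon^\alpha/a\}/32$.

Next take $k=\lceil R^{1/\alpha}/\varepsilon\rceil$ and $j=\min\{\varepsilon R^\theta,1/N\}$. Then $jk^{1-\alpha}\le\varepsilon^\alpha$ and $j(k-1)\le R$. If $k\le N/2+1$, Lemma A.4 gives

$$\mathcal E^\star\ge\tfrac1{16}\min\{1,N\varepsilon R^\theta\}-R.$$

If $k>N/2+1$, then $N\varepsilon R^\theta<2R$, and the same inequality holds trivially. By (13), either $\mathcal E^\star\ge1$ or $R\le\mathcal E^\star/2$. In both cases $\mathcal E^\star\ge\min\{1,\varepsilon R^\theta/a\}/48$. ∎

### B.4 Proof of Theorem 4

**Upper bound.** Here $r_i=1/s$ and $\bar r_i=(s-i+1)/s$. By (4), (8), (11) and (12),

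$$\mathcal E_{\rm y}\le4R+\frac Ll\delta+c_\eta\,\varepsilon\sum_i\bar r_i(v_i+\beta)^\theta.$$

Hölder's inequality gives

$$\sum_i\bar r_i(v_i+\beta)^\theta\le\Big(\frac1s\sum_{j=1}^sj^\alpha\Big)^{1/\alpha}(R/h+\beta)^\theta.$$

Induction on $s$, using $1+\alpha/s\le(1+1/s)^\alpha$, shows that $\sum_{j\le s}j^\alpha\le s(s+1)^\alpha/(\alpha+1)$. Since $c_\eta\le(1+\theta)/(1-\eta)^2$, this proves (5).

In the regime of (6), we have $s\to\infty$, $R=o(R^\theta)$, and $\beta=o(R)$ for fixed $\eta$. Letting $\eta\to0$ afterwards gives the upper bound in (6).

**Lower bound.** On $[0,l]$ we have $V(z)=\min\{z,l-z\}$. Since $\alpha>1$, the number $t_*=\int_0^lV^{-1/\alpha}$ is finite. Let $\zeta\colon[0,t_*]\to[0,l]$ be the inverse of $z\mapsto\int_0^zV^{-1/\alpha}$, extended by $0$ on the left and by $l$ on the right. Then $\zeta'=V(\zeta)^{1/\alpha}$, and

$$\int(\zeta')^\alpha\,dt=\int V(\zeta)\,dt=\int_0^lV^\theta\,dz=\frac{l\,h^\theta}{1+\theta}=:\sigma_*.$$

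Fix $n\ge2$. For $1\le k<n$, put

$$\rho_k=(\alpha+1)(1-k/n)^\alpha R,\qquad\Lambda_k=T\rho_k^{-1/\alpha},\qquad j_k=T\rho_k^\theta/\sigma_*.$$

Let a departure time $U$ have density $j_k$ on $[(k-1)/n,\ k/n-t_*/\Lambda_k]$. When $U$ lies in this interval, put $X(u)=\zeta(\Lambda_k(u-U))$ for $u\in[0,1]$. With the remaining probability put $X\equiv0$. This is well defined for small $R$, since $j_k\to0$ and $\Lambda_k\to\infty$.

Each particle completes its crossing inside its own block $[(k-1)/n,k/n]$. For $u$ in that block,

$$\mathbb E|X'(u)|^\alpha\le j_k\Lambda_k^{\alpha-1}\sigma_*=T^\alpha,\qquad\mathbb EV(X(u))\le\frac{j_k\sigma_*}{\Lambda_k}=\rho_k\le(\alpha+1)(1-u)^\alpha R.$$

Both expectations vanish in the last block.

Put $X_i=X(i/s)$. Minkowski's inequality gives $\mathbb E|X_i-X_{i-1}|^\alpha\le(T/s)^\alpha$. Since $(\alpha+1)(1-u)^\alpha$ is decreasing and has integral one, $\frac1s\sum_i\mathbb EV(X_i)\le R$. A particle from block $k$ sits at $l$ in at least a fraction $1-k/n$ of the stages. Lemma A.4 therefore gives, for every $s$,

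$$\mathcal E^\star\ge l\sum_{k<n}j_k\Big(\frac1n-\frac{t_*}{\Lambda_k}\Big)\Big(1-\frac kn\Big)-R.$$

Divide by $R^\theta$, let $R\to0$, and then let $n\to\infty$. The right side tends to

$$\frac{lT(\alpha+1)^\theta}{\sigma_*}\int_0^1(1-u)^\alpha\,du=K_\alpha T\,h^{-\theta}.$$

This is the lower bound in (6). ∎

### B.5 Proof of Corollary 2

Let $\phi=\ell(\cdot,y_0)$ and $(Z',Y')\sim Q$. Since $\phi$ is 1-Lipschitz,

$$\mathbb E[\phi(Z')-\phi(Y')]\le w_{\rm f}+\epsilon_p+w_{\rm y}\le R+\delta.$$

The integrand equals $\ell(Z',Y')$ when $Y'=y_0$, and is at least $-\ell(Z',Y')$ otherwise. Hence

$$\epsilon_q\le R+\delta+2\,\mathbb E\big[\ell(Z',Y')\,\mathbf 1[Y'\ne y_0]\big].$$

Restrict the path measure to $Y\ne y_0$. The argument of Section B.3 then bounds the last expectation by $C_\alpha\Psi$. Since $R+\delta\le\Psi$, the result follows from (4). ∎

### B.6 Proof of Theorem 5

**Sufficiency.** Assume (7). Let $\mathcal N$ be a Lebesgue-null Borel set carrying the singular part of $\pi$. For an open interval $J$, put

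$$\varphi_k=(\omega+1/k)^{1-\alpha}\,\mathbf 1_{J\setminus\mathcal N},\qquad m_k=\int\varphi_k\,dz.$$

By monotone convergence, $m_k\to\infty$. Also

$$\int\varphi_k^{1/\theta}\,d\pi=\int_J\omega\,(\omega+1/k)^{-\alpha}\,dz\le m_k.$$

Thus $|J|\varphi_k/m_k$ has Lebesgue integral $|J|$ and tends to zero in $L^{1/\theta}(\pi)$. Approximate it in $L^{1/\theta}(\pi+\mathrm{Leb})$ by nonnegative Lipschitz functions with compact support in $J$, and renormalize. This gives such functions with Lebesgue integral $|J|$ and arbitrarily small norm in $L^{1/\theta}(\pi)$.

Fix $n$ and $\xi>0$, and add up such functions over the intervals $((k-1)/n,k/n)$. We obtain a Lipschitz function $\varphi\ge0$ such that

$$S(z)=\int_0^z\varphi\quad\text{satisfies}\quad|S(z)-z|\le1/n,\qquad\text{and}\quad\int\varphi^{1/\theta}d\pi\le\xi.$$

Let $\Lambda$ be a Lipschitz constant of $G=\varphi^{1/\theta}$. With $d=|z-z'|$,

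$$|S(z)-S(z')|\le d\,(G(z')+\Lambda d)^\theta.$$

Since $W_1(f\sharp q_{\rm x},\pi)\le\mathcal R$, we have $\mathbb E_qG(f(x))\le\xi+\Lambda R$. Take the paths of Lemma A.1, where now $\tau=0$. Hölder's and Jensen's inequalities give

$$\sum_i\mathbb E_0|S(Z_i)-S(Z_{i-1})|\le\frac Ts\sum_i\Big(\mathbb E_0G(Z_i)+\frac{\Lambda T}s\Big)^\theta\le T\Big(\xi+\Lambda R+\frac{\Lambda T}s\Big)^\theta.$$

Moreover, $|Z_k-Y|\le|Z_0-Y|+2/n+\sum_i|S(Z_i)-S(Z_{i-1})|$. By (4) and (8),

$$\mathcal E^\star_\pi(R,s)\le2R+\frac2n+T\Big(\xi+\Lambda R+\frac{\Lambda T}s\Big)^\theta.$$

Let $R\to0$ and $s\to\infty$, and then $\xi\to0$ and $n\to\infty$.

**Necessity.** Suppose $\int_J\omega^{1-\alpha}<\infty$ for some interval $J$. Then $\omega>0$ almost everywhere on $J$, and $m=\int_J\omega>0$. The distribution function of the density $\omega\mathbf 1_J/m$ is absolutely continuous, with positive derivative almost everywhere on $J$. Its inverse $\chi\colon[0,1]\to\bar J$ is therefore absolutely continuous, and

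$$\int_0^1|\chi'|^\alpha=m^{\alpha-1}\int_J\omega^{1-\alpha}<\infty.$$

Extend $\chi$ to an even function of period 2, and let $U$ be uniform on $[0,2]$. With probability $m$, put $X(u)=\chi(U+cu)$. Otherwise let $X$ be constant in $u$, with law proportional to $\pi-\omega\mathbf 1_J\,dz$. Then $X(u)\sim\pi$ for all $u$. For a small enough $c\in(0,1]$,

$$\mathbb E|X'(u)|^\alpha=mc^\alpha\int_0^1|\chi'|^\alpha\le T^\alpha.$$

Let the label be $Y=X(0)$, and let $\nu_i(\cdot|y)$ be the law of $X(i/s)$ given $Y=y$. Then $\mathrm{GS}_\alpha(1/s,T/s,s)$ holds and $\mathcal R=0$. By (4),

$$\mathcal E_{\rm y}=\epsilon_q=\frac1s\sum_{i=1}^s\mathbb E|X(i/s)-X(0)|\longrightarrow\int_0^1\mathbb E|X(u)-X(0)|\,du>0.\qquad∎$$
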